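# Learning Rates of Optimal Order for Cyclic Delayed Proximal Gradient Methods on Several Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distributed delayed proximal gradient method (D2P) for a smooth nonconvex loss plus a convex block-separable penalty. Its original guarantee requires a learning rate inversely proportional to the maximal delay $\tau$. We let the $B$ blocks of parameters live on $S$ servers whose delays may differ, and give a larger explicit learning rate that ensures convergence to stationarity whenever all blocks are visited regularly. For cyclic block order and $\Lambda$-Lipschitz gradients, we determine the worst-case critical learning rate up to absolute constants for all $B$, $\tau$ and $S$. When $1\le\tau<B$, its reciprocal is of order $\Lambda\tau^{1/2-1/(2S)}$ for $S\ge2$, and of order $\Lambda\ln(2\tau)$ for $S=1$. For $S=1$, the original delay model, we also determine the joint dependence on the block and global Lipschitz constants.

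## 1 Introduction

Large models are often trained by machines that do not wait for one another. Gradients are then evaluated at outdated parameters, and the learning rate has to be lowered. This paper asks by how much.

We consider problems of the form

$$\text{minimize } F(x):=f(x)+h(x),\qquad f=\sum_{i=1}^m f_i,\qquad h(x)=\sum_{b=1}^B h_b(x_b). \tag{1}$$

Each $f_i$ is continuously differentiable and possibly nonconvex, each $h_b$ is proper, closed and convex, and $F$ is bounded below. The D2P algorithm of Li, Andersen and Smola [6] updates one block per iteration, using gradients that are at most $\tau$ iterations old. Their Theorem 2 requires $1/\gamma>(\tau+1)L$ for an unscaled learning rate $\gamma$, where $L$ is a block-to-block Lipschitz constant.

That bound leaves two features of the method unused. First, consecutive updates usually touch different blocks. Second, a client does not see an arbitrary mixture of past updates: it sees one snapshot from each server. We show that together these features limit the total error, and that the number of servers sets the exponent of the delay.

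Let $\Lambda$ be the sum of the global Lipschitz constants of the $\nabla f_i$, and put

$$n=\tau+1,\qquad q=\min\{n,B\},\qquad r=n/q.$$

Under cyclic order, $n$ consecutive iterations touch $q$ blocks about $r$ times each. Define

$$\Phi_S(q,r)=\begin{cases}\sqrt r\,\ln(2q)+r,& S=1,\\[2pt] \sqrt r\,q^{1/4}+r\sqrt{\ln(2q)},& S=2,\\[2pt] \sqrt r\,q^{\frac12-\frac1{2S}}+r\,q^{\frac12-\frac1S},& S\ge3.\end{cases} \tag{2}$$

We prove that cyclic D2P converges to stationarity when $1/\gamma$ exceeds a constant multiple of $\Lambda\Phi_S(q,r)$. Below a smaller multiple, some problem, placement of blocks and delay sequence make it cycle forever. The convergence result is a case of a theorem for general block orders and scaling matrices, whose learning rate condition is always weaker than that of [6].

## 2 Related Work

Most deterministic guarantees are linear in the delay. The follow-up [7] to [6] separates within-block and cross-block constants. Sun, Hannah and Yin [10] and Sun et al. [11] obtain $1/\gamma>(\tau+\frac12)\Lambda$ for coordinate and aggregated gradient updates. Wu et al. [14] adapt the learning rate to the observed delays. For full-gradient updates a linear dependence on the delay is unavoidable [2].

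Two papers are closest to ours. Davis [4] allows every block to have its own delay. For cyclic order and $\Lambda$-Lipschitz gradients, his deterministic condition requires $1/\gamma$ of order $\Lambda r\sqrt q$. To our knowledge this is the best earlier bound for this nonconvex class. Cheung and Cole [3] use a dyadic decomposition to analyze convex cyclic coordinate descent with a logarithmic loss, but their asynchronous theorem still needs $1/\gamma$ of order at least $\tau L$. For undelayed quadratic problems, a related logarithm appears in Sun and Hong [9].

Our results differ in two respects. First, they enlarge the worst-case learning rate of [4] by a factor of order at least $q^{1/(2S)}$ for $S\ge2$, and at least $\sqrt q/\ln(2q)$ for $S=1$. Second, they come with matching counterexamples. In particular, the order in [4] is optimal once $S\ge\log_2q$. We do not dominate [4] on every instance, since it permits nonconvex penalties and uses a constant that can be smaller than $\Lambda$.

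Several of our tools are classical. The chaining argument follows the Rademacher–Menshov inequality and Pisier's entropy bound [8]. The factor $\sqrt{\ln(2q)}$ for two servers parallels planar matching [1]. The counterexamples use Gilbert–Varshamov packing and smooth interpolation [12, 13]. Interpolation was used to construct cycles of first-order methods in [5].

## 3 Delayed Proximal Optimization on Several Servers

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only such constants.

### 3.1 Block Proximal Gradient Iterations

Blockwise constraints are absorbed into $h$, so $\mathcal X=\operatorname{dom}h$ is a product of convex sets. Start from $x(0)\in\mathcal X$, and put $x(t)=x(0)$ for $t<0$. Iteration $t$ selects a block $b=b(t)$, an inexact gradient $s(t)$, and a symmetric scaling matrix $U(t)\succeq M_tI$ with $M_t>0$. It sets

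$$x_b(t+1)=\operatorname*{argmin}_y\ h_b(y)+\langle s(t),y\rangle+\frac1{2\gamma_t}\|y-x_b(t)\|_{U(t)}^2 \tag{3}$$

and leaves the other blocks unchanged. Write $\delta(t)=x(t+1)-x(t)$. Block vectors are padded with zeros when needed.

For real $k>0$, let $\rho(k)$ be the largest number of updates of a single block in $\lceil k\rceil$ consecutive iterations. Under cyclic order $\rho(k)=\lceil k/B\rceil$, and we call one pass through the blocks a *sweep*.

### 3.2 Clients and Servers

Client $i$ holds $f_i$. Each block is stored on one of $S$ servers, and a server may be empty. A server answers a request with a snapshot of all its blocks. Snapshots from different servers need not have the same age.

### 3.3 Asynchronous Reads with Delayed Snapshots

At iteration $t$, client $i$ uses a point $\hat x_i(t)$ whose blocks on server $\nu$ are those of $x(t-\tau_\nu(t,i))$. The delays are arbitrary integers in $[0,\tau]$. The inexact gradient is

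$$s(t)=\sum_{i=1}^m\nabla_{b(t)}f_i(\hat x_i(t)).$$

The case $S=1$ is the model of [6]. With one block per server, every block has its own delay, as in [4].

### 3.4 Convergence Analysis

We keep the smoothness assumption of [6].

**Assumption 1 (Block Lipschitz Continuity)** *If $x,y\in\mathcal X$ differ in one block, then $\|\nabla_bf_i(x)-\nabla_bf_i(y)\|\le L_i\|x-y\|$ for all $i$ and $b$.*

Changing one block at a time gives

$$\|\nabla_bf_i(x)-\nabla_bf_i(y)\|\le L_i\sum_{b'}\|x_{b'}-y_{b'}\|\qquad(x,y\in\mathcal X). \tag{4}$$

Hence $\nabla f_i$ is Lipschitz on $\mathcal X$ with a constant $\Lambda_i\le BL_i$, and no further assumption is needed to define $\Lambda$. We may take $L_i\le\Lambda_i$. Put $L=\sum_iL_i$, $\Lambda=\sum_i\Lambda_i$, and

$$H(N,Q)=\inf_{J\in\{0,1,\dots\}}\Big\{2^{-J}L\sqrt{QN}+\Lambda\sum_{j=0}^{J-1}\sqrt{\min\{Q,2^{(j+3)S}\}\;2^{-j}\rho(2^{-j}N)}\Big\}. \tag{5}$$

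**Theorem 2** *Let Assumption 1 hold, and let the block order be arbitrary. Define*

$$\Gamma=\min\Big\{\big(\tau+\tfrac12\big)L,\ \ \tfrac12\Lambda\rho(n)+\sqrt{2\rho(n)}\,H(2n,q)\Big\}.$$

*If $\epsilon>0$ and $0<\gamma_t\le M_t/(\Gamma+\epsilon)$ for all $t$, then for every $T$*

$$F(x(T))+\epsilon\sum_{t<T}\|\delta(t)\|^2\le F(x(0)). \tag{6}$$

*Suppose also that any $K$ consecutive iterations update every block, and that $\|U(t)\|/\gamma_t\le\bar\Gamma$ for all $t$. Then $\operatorname{dist}(0,\partial F(x(t)))\to0$, every limit point is stationary, and*

$$\sum_{k\ge1}\operatorname{dist}\big(0,\partial F(x(kK))\big)^2\le\Big(\bar\Gamma+\sqrt{1+\lceil\tau/K\rceil}\,H(K+\tau,B)\Big)^2\,\frac{F(x(0))-\inf F}{\epsilon}. \tag{7}$$

The first entry in $\Gamma$ comes from the standard argument [10, 11], and the second is new. Some conditions of the kind in the second half are needed to prevent the method from ignoring a block or stalling; [6] leaves them implicit. By convergence we always mean the stationarity statement above.

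The next theorem identifies the largest admissible learning rate.

**Theorem 3** *Use cyclic order, $U(t)=I$ and a constant learning rate $\gamma$. There are absolute constants $c,C>0$ such that the following holds for all $B,S\ge1$ and $\tau\ge0$.*

*(a) Fix $\Lambda$ and put $\Theta=\Lambda\Phi_S(q,r)$. If $\gamma\le c/\Theta$, then on every instance (6) holds with $\epsilon=1/(2\gamma)$, $\operatorname{dist}(0,\partial F(x(t)))\to0$, and every limit point is stationary. If $\gamma\ge C/\Theta$, there are a one-client problem with $\Lambda$-Lipschitz gradient, a placement of the blocks and delays at most $\tau$ for which the iterates enter a cycle containing a nonstationary point.*

*(b) Let $S=1$, fix both constants with $L\le\Lambda\le BL$, and put $u=Lq/\Lambda$. On the problems that respect both constants, the two statements of (a) hold with*

$$\Theta=\begin{cases}L(\tau+1),&u\le1,\\ \Lambda\big(\sqrt r\,\ln(2u)+r\big),&u>1.\end{cases}$$

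Part (b) settles the order of the learning rate for cyclic D2P in the model of [6]. Their linear rule has the right order when $u$ is bounded. Otherwise it is too cautious by a factor of order at least $u/\ln(2u)$.

Our counterexamples use snapshots out of chronological order, which the delay model permits. If this is forbidden, the polynomial cost of several servers disappears.

**Proposition 4** *Suppose that $t-\tau_\nu(t,i)$ is nondecreasing in $t$ for every $\nu$ and $i$. Then, for any $S$, Theorem 2 also holds with $\Gamma=C\Lambda\rho(n)\ln(2q)$.*

Section 4 constructs the cycles. The convergence proofs are in the appendices.

## 4 Cycling Examples

We now prove the negative statements of Theorem 3.

### 4.1 A Quadratic Example

Take scalar blocks, $h=0$ and $f=\frac\theta2(x_1+\dots+x_q)^2$ with $\theta=2/(\gamma q\lfloor r\rfloor)$. The block constant is $\theta$ and the global constant is $\theta q$. These are at most $L$ and $\Lambda$ whenever

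$$1/\gamma\le\tfrac14\,r\min\{Lq,\Lambda\}. \tag{8}$$

Divide time into batches of $\lfloor r\rfloor$ sweeps. Every update of the first $q$ blocks reads the iterate at the start of its batch, which needs a delay of at most $\tau$. Starting from $x_1=\dots=x_q=1$, each batch reverses the sign of these coordinates. This is a cycle through nonstationary points.

This example proves (a) for bounded $q$ and (b) for bounded $u$. It also supplies the term $r$ in $\Phi_1$.

### 4.2 From Gradient Spikes to a Cycle

We use a special case of smooth interpolation [12, 13]. We include its proof because we need a function that is bounded below.

**Lemma 5** *Suppose that finitely many pairs $(z_\alpha,g_\alpha)$ satisfy*

$$2|\langle g_\alpha+g_\beta,z_\alpha-z_\beta\rangle|+\|g_\alpha-g_\beta\|^2\le\|z_\alpha-z_\beta\|^2\quad\text{for all }\alpha,\beta. \tag{9}$$

*Then some coercive function $f_0$ with 1-Lipschitz gradient has $\nabla f_0(z_\alpha)=g_\alpha$ for all $\alpha$.*

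**Proof.** Put $y_\alpha=z_\alpha+g_\alpha$ and

$$\phi(y)=\max_\alpha\big\{\langle y,z_\alpha\rangle-\tfrac12\|z_\alpha\|^2+\tfrac14\|y-y_\alpha\|^2\big\}.$$

At $y=y_\alpha$, term $\alpha$ exceeds term $\beta$ by

$$\tfrac14\big(\|z_\alpha-z_\beta\|^2-\|g_\alpha-g_\beta\|^2+2\langle g_\alpha+g_\beta,z_\alpha-z_\beta\rangle\big)\ge0.$$

Hence $z_\alpha\in\partial\phi(y_\alpha)$. Since $\phi$ is $\frac12$-strongly convex, its conjugate $\phi^*$ is differentiable and $\nabla\phi^*(z_\alpha)=y_\alpha$.

For $y=\nabla\phi^*(z)$ and $y'=\nabla\phi^*(z')$ we have $\langle y-y',z-z'\rangle\ge\frac12\|y-y'\|^2$. This is equivalent to $\|(y-z)-(y'-z')\|\le\|z-z'\|$. Thus $f_0=\phi^*-\frac12\|\cdot\|^2$ has a 1-Lipschitz gradient with the required values. It is coercive because $\phi^*(z)\ge2\|z\|^2-\phi(2z)=\|z\|^2-O(1+\|z\|)$. ∎

Assume now that $q$ exceeds a large absolute constant. If $S>\log_2q$, we use only $\lfloor\log_2q\rfloor$ servers, which changes $\Phi_S$ by at most a constant factor. So assume $S\le\log_2q$, and put

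$$p=S\lfloor q/(4S)\rfloor\in[q/5,\,q/4].$$

We divide time into *phases* and choose $G\ge2$ disjoint *groups* of $p$ blocks, numbered from 0.

- If $n\ge2B$, let $\ell=\lfloor n/(2B)\rfloor$. A phase consists of $\ell$ sweeps. Take $G=2$ and any two disjoint groups.
- If $n<2B$, let $\ell=1$. Cut the sweep into $G=\lfloor B/\lfloor n/4\rfloor\rfloor$ segments with lengths between $\lfloor n/4\rfloor$ and $n/2$. A phase is one segment, and each segment contains one group.

In both cases $\ell\ge r/4$ and a phase has at most $n/2$ iterations. Phase $j\ge0$ updates each block of group $j\bmod G$ exactly $\ell$ times. Assign the blocks of each group to the servers in rotation, following their update order. Define

$$R=\ell p/S,\qquad D=\ell\sqrt p,\qquad \mathcal K=\big(\mathbb Z\cap[R/4,3R/4]\big)^S,$$

$$\omega(k,k')^2=\max\big\{\|k-k'\|_1,\ (S/p)\|k-k'\|_2^2\big\}.$$

**Lemma 6** *Let $k^1,\dots,k^p\in\mathcal K$, where all entries of $k^1$ are equal. Suppose that $g^1,\dots,g^p\in\mathbb R^p$ and $a>0$ satisfy*

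$$\|g^b-g^{b'}\|\le\omega(k^b,k^{b'}),\qquad\|g^b\|\le D/20,\qquad g^b_b=a\qquad\text{for all }b,b'. \tag{10}$$

*Then a cycle as in Theorem 3(a) exists for every $\gamma\ge1/(\Lambda a)$.*

**Proof.** *The intended trajectory.* Each block has one coordinate, except that each block of group 0 has a second one. These extra coordinates form an additional group, the *seed*, which serves only to start the motion. Let $h$ be the sum over seed coordinates $w$ of $-w/\gamma$ plus the indicator function of $w\in[0,\ell]$.

Start at $x(0)=0$. In phase 0, each update of a seed coordinate raises it by 1. In phase $j\ge1$, each update of a coordinate of group $j\bmod G$ changes it by $\varsigma_j=(-1)^{\lfloor(j-1)/G\rfloor}$. Nothing else moves.

Let $v_j$ be the point at the start of phase $j$. Each of its groups equals $0$ or $\ell\mathbf 1$, so $v_j$ is a vertex of a cube with one axis per group. Phases $0,1,\dots,2G$ traverse distinct edges of this cube, and phases $1,\dots,2G$ then repeat.

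*Available reads.* During phase $j$, each server applies $R$ updates to the moving group. For $k\in\{0,\dots,R\}^S$, let $z_j(k)$ be the point obtained by reading server $\nu$ after $k_\nu$ of these updates. This read is admissible throughout phase $j+1$, because two phases contain at most $n$ iterations.

On server $\nu$, the absolute coordinate differences between $z_j(k)$ and $z_j(k')$ are $p/S$ nonnegative integers with sum $|k_\nu-k'_\nu|$. Their squares therefore sum to at least $|k_\nu-k'_\nu|$, and to at least $(S/p)|k_\nu-k'_\nu|^2$. Hence

$$\|z_j(k)-z_j(k')\|\ge\omega(k,k'). \tag{11}$$

In particular, for $k\in\mathcal K$ the moving group of $z_j(k)$ is at distance at least $D/4$ from both $0$ and $\ell\mathbf 1$.

*The objective.* Prescribe gradient zero at every $v_j$. At $z_j(k^b)$, prescribe the vector $-\varsigma_{j+1}g^b$, placed in the coordinates that move in phase $j+1$. These are finitely many prescriptions, and we check (9) for each pair.

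- For two vertices, both gradients vanish.
- For two points $z_j(k^b)$ and $z_j(k^{b'})$ on the same edge, both gradients are orthogonal to the difference of the points. Thus (9) follows from (10) and (11).
- Any other pair is at a distance $d\ge D/4$. Indeed, take a point $z_j(k^b)$ of the pair. Either its moving group equals $0$ or $\ell\mathbf 1$ at the other point, or the two points lie on parallel edges and differ by $D$ in another group. Both gradients have norm at most $d/5$, so the left side of (9) is at most $\frac45d^2+\frac4{25}d^2\le d^2$.

Take $f_0$ from Lemma 5 and put $f=f_0/(\gamma a)$. Its gradient is $\Lambda$-Lipschitz, and $F$ is bounded below.

*The delays.* In phase $j\ge1$, every update of the $b$-th block of the moving group reads $z_{j-1}(k^b)$, so its coordinate changes by $\varsigma_j$. Every other update in phase $j\ge0$ reads $v_j$ and sees gradient zero. The seed components of all these gradients vanish, so (3) acts on a seed coordinate by $w\mapsto\min\{w+1,\ell\}$. By induction, D2P follows the intended trajectory.

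Finally, the entries of $k^1$ are equal and blocks are assigned in rotation, so $z_1(k^1)$ is an actual iterate on the cycle. There $\nabla f$ is nonzero in a coordinate on which $h$ does not depend. Hence this point is not stationary. ∎

### 4.3 Choosing the Spikes

It remains to satisfy (10) with a large $a$. Recall that $p\asymp q$ and $\ell\gtrsim r$.

**Isolated spikes, $S\ge2$.** Put $\lambda=\ell p^{1-1/S}/(16e)$. For large $q$ we have $\lambda\ge S$ and $|\mathcal K|\ge(R/4)^S$. An $\ell_1$-ball of radius $\lambda$ with an integer center contains at most

$$2^S\binom{\lfloor\lambda\rfloor+S}{S}\le(4e\lambda/S)^S=\frac{(R/4)^S}{p}$$

integer points. Starting from a point with equal entries, greedy selection therefore gives $p$ points of $\mathcal K$ with pairwise $\ell_1$-distances above $\lambda$. For these points $\omega^2\ge\max\{\lambda,\lambda^2/p\}$.

Let $g^b$ be $a$ times the $b$-th unit vector, with $a=\frac1{20}\max\{\sqrt\lambda,\lambda/\sqrt p\}$. Since $\lambda\le\ell p$, condition (10) holds, and

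$$a\gtrsim\sqrt r\,q^{\frac12-\frac1{2S}}+r\,q^{\frac12-\frac1S}.$$

This gives $\Phi_S$ for $S\ge3$, and the first term of $\Phi_2$.

**Logarithmic spikes, $S=1$.** Write $\ln_+=\max\{\ln,0\}$, and let $\psi(j)=\ln_+\big(p/(1+|j|)\big)$ on $\mathbb Z$. Comparison with $\int_0^x\ln^2(x/y)\,dy=2x$ gives $\|\psi\|_2^2\le Cp$. We also have

$$\sum_j\big(\psi(j+k)-\psi(j)\big)^2\le Ck\qquad(k\ge1).$$

To see this, note that for $|j|\le2k$ the absolute difference is at most $\ln\frac{3k+1}{1+|j|}+\ln\frac{3k+1}{1+|j+k|}$, and use the same integral. For $|j|>2k$ it is at most $2k/|j|$.

Put $\iota_b=\lceil p/4\rceil+\lfloor(b-1)/4\rfloor$, $k^b=\ell\iota_b$ and $g^b_{b'}=c\sqrt\ell\,\psi(\iota_{b'}-\iota_b)$. Each value of $\iota_b$ occurs at most four times, and $\omega(k^b,k^{b'})^2\ge\ell|\iota_b-\iota_{b'}|$. Hence (10) holds for small $c$, with

$$a=c\sqrt\ell\,\ln p\gtrsim\sqrt r\,\ln(2q).$$

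**Logarithmic spikes, $S=2$.** Let $w=\lceil\sqrt p\rceil$ and $\psi(j)=\ln_+\big(w/(1+\|j\|_\infty)\big)$ on $\mathbb Z^2$. Then $\|\psi\|_2\le Cw$. A unit shift changes $\psi(j)$ by at most $C/(1+\|j\|_\infty)$, and not at all if $\|j\|_\infty>w$. Summing squares and then using the triangle inequality gives

$$\|\psi(\cdot+k)-\psi\|_2\le C\|k\|_1\sqrt{\ln w}.$$

Choose distinct $\iota_1,\dots,\iota_p\in\{0,\dots,w-1\}^2$ with $\iota_1=0$, and put

$$k^b=\lceil R/4\rceil(1,1)+\lfloor R/(4w)\rfloor\,\iota_b,\qquad g^b_{b'}=\frac{c\,\ell}{\sqrt{\ln w}}\,\psi(\iota_{b'}-\iota_b).$$

Since $\lfloor R/(4w)\rfloor\asymp\ell\sqrt p$, we have $\omega(k^b,k^{b'})\gtrsim\ell\|\iota_b-\iota_{b'}\|_1$. Hence (10) holds for small $c$, with

$$a=c\,\ell\sqrt{\ln w}\gtrsim r\sqrt{\ln(2q)}.$$

Together with Section 4.1, these choices prove the negative statement of Theorem 3(a).

### 4.4 Prescribing the Block Constant

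Let $S=1$. By Section 4.1 we may assume $u\ge4$. Put $\beta=\lceil\Lambda/L\rceil$, so that $q/\beta\ge u/2\ge2$. Consider the parameters

$$B'=\lfloor B/\beta\rfloor,\qquad \tau'+1=\lfloor n/(2\beta)\rfloor.$$

The corresponding quantities satisfy $u/8\le q'\le q/\beta$ and $r'\ge r/4$. Thus $\Phi_1(q',r')\gtrsim\sqrt r\ln(2u)+r$. Take a cycling instance $(\tilde f,\tilde h)$ from part (a) for $(B',\tau')$, with variable $y$.

Replace its block $j$ by a bundle of $\beta$ consecutive blocks of the same dimension. Append fewer than $\beta$ unused blocks to reach $B$. Define

$$(Ax)_j=\beta^{-1/2}\sum_{b\in\text{bundle }j}x_b,\qquad f(x)=\tilde f(Ax),\qquad h_b(x_b)=\beta^{-1}\tilde h_j(\sqrt\beta\,x_b).$$

The global constant of $f$ is at most $\Lambda$, and its block constant is at most $\Lambda/\beta\le L$. Jensen's inequality gives $h(x)\ge\tilde h(Ax)$, so $F$ is bounded below.

Start from $x_b=y_j(0)/\sqrt\beta$. Let all blocks of a bundle read the bundle boundary that corresponds to the read in the smaller instance. The delay is less than $2\beta(\tau'+1)\le n$. Under the substitution $x_b=y_j/\sqrt\beta$, problem (3) becomes the corresponding problem for $y_j$, divided by $\beta$. The cycle and its nonstationary point are therefore reproduced. This proves the negative statement of Theorem 3(b).

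## 5 Conclusion

The cost of delay in block proximal gradient methods depends on how many independently aged snapshots a client combines. For cyclic order and delays shorter than a sweep, the worst-case cost is logarithmic with one server and $\tau^{1/4}$ with two. It reaches $\sqrt\tau$ only when the number of servers is of order $\ln\tau$.

Our lower bounds concern cyclic order and are sharp only up to absolute constants. For $S\ge2$, they do not determine the joint dependence on $L$ and $\Lambda$ when $L\ll\Lambda$. We also make no claim that Proposition 4 is sharp.

## A Proof of Theorem 2

### A.1 Covering the Possible Reads

Fix a window $V=\{t_0,\dots,t_1-1\}$ of at most $N$ iterations. Call $E=\sum_{t\in V}\|\delta(t)\|^2$ its *energy*. Let $Z\subset\mathcal X$ be the set of points whose blocks on each server $\nu$ come from some $x(\sigma_\nu)$ with $t_0\le\sigma_\nu\le t_1$. Fix $z_*\in Z$.

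**Lemma 7** *There are subsets $Z_0=\{z_*\},Z_1,Z_2,\dots$ of $Z$ with $|Z_j|\le2^{(j+2)S}$, and maps $\pi_j:Z\to Z_j$, such that*

$$\|z-\pi_jz\|^2\le2^{-j}\rho(2^{-j}N)E,\qquad\sum_b\|(z-\pi_jz)_b\|\le2^{-j}\sqrt{NE}. \tag{12}$$

**Proof.** We may assume $E>0$. Two points of $Z$ differ by a signed sum of distinct updates from $V$. Cauchy–Schwarz therefore gives (12) for $j=0$.

Let $j\ge1$. For server $\nu$, give iteration $t\in V$ the weight

$$\frac1N+S\cdot\mathbf 1\{b(t)\text{ is on server }\nu\}\Big(\frac1N+\frac{\|\delta(t)\|^2}{E}\Big).$$

Let $W_\nu(\sigma)$ be the total weight of $t_0,\dots,\sigma-1$. Then $\sum_\nu W_\nu(t_1)\le3S$. The *cut points* of server $\nu$ are the first times at which $\lfloor2^jW_\nu(\sigma)\rfloor$ takes each of its values. There are at most $1+2^jW_\nu(t_1)$ of them.

Let $Z_j$ consist of the points for which every $\sigma_\nu$ is a cut point. The inequality of arithmetic and geometric means gives $|Z_j|\le(1+3\cdot2^j)^S\le2^{(j+2)S}$.

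For each $z\in Z$, fix times $\sigma_\nu$ that represent it, and obtain $\pi_jz$ by rounding each one down to a cut point. On each server the skipped interval has weight less than $2^{-j}$. So it has fewer than $2^{-j}N$ iterations. It contains at most $2^{-j}N/S$ updates of that server, with energy at most $2^{-j}E/S$.

Thus $z-\pi_jz$ is a sum of at most $2^{-j}N$ updates with total energy at most $2^{-j}E$. At most $\rho(2^{-j}N)$ of them affect any one block. Cauchy–Schwarz gives both inequalities. ∎

### A.2 A Maximal Inequality

**Lemma 8** *For every set $\mathcal B$ of at most $Q$ blocks,*

$$\sum_{i=1}^m\Big(\sum_{b\in\mathcal B}\max_{z\in Z}\|\nabla_bf_i(z)-\nabla_bf_i(z_*)\|^2\Big)^{1/2}\le H(N,Q)\sqrt E. \tag{13}$$

**Proof.** Fix $i$ and $J$, and let $z^b$ attain the maximum for block $b$. Put $z^{b,J}=\pi_Jz^b$ and $z^{b,j}=\pi_jz^{b,j+1}$ for $j<J$. Then $z^{b,0}=z_*$.

By (4) and (12),

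$$\Big(\sum_{b\in\mathcal B}\|\nabla_bf_i(z^b)-\nabla_bf_i(z^{b,J})\|^2\Big)^{1/2}\le2^{-J}L_i\sqrt{QNE}.$$

For $j<J$, sort the blocks into classes according to the point $z^{b,j+1}$, which determines $z^{b,j}$. There are at most $\min\{Q,2^{(j+3)S}\}$ classes. Within a class, the vectors $\nabla_bf_i(z^{b,j+1})-\nabla_bf_i(z^{b,j})$ are distinct blocks of a single gradient difference. Therefore

$$\sum_{b\in\mathcal B}\|\nabla_bf_i(z^{b,j+1})-\nabla_bf_i(z^{b,j})\|^2\le\min\{Q,2^{(j+3)S}\}\,\Lambda_i^2\,2^{-j}\rho(2^{-j}N)E. \tag{14}$$

Apply the triangle inequality across the levels, sum over $i$, and take the infimum over $J$. ∎

The rest of the proof uses $H$ only through (13). Any other constant for which (13) holds may therefore replace it.

### A.3 Descent

The optimality condition for (3) reads

$$\xi(t):=-s(t)-U(t)\delta(t)/\gamma_t\in\partial h_{b(t)}\big(x_{b(t)}(t+1)\big).$$

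Convexity of $h$ and the learning rate condition give

$$h(x(t+1))-h(x(t))\le-\langle s(t),\delta(t)\rangle-(\Gamma+\epsilon)\|\delta(t)\|^2.$$

So (6) follows once we show that

$$\mathcal E:=f(x(T))-f(x(0))-\sum_{t<T}\langle s(t),\delta(t)\rangle\le\Gamma\sum_{t<T}\|\delta(t)\|^2. \tag{15}$$

*First entry of $\Gamma$.* The descent lemma on one block, together with (4), gives

$$f(x(t+1))-f(x(t))-\langle s(t),\delta(t)\rangle\le\frac L2\|\delta(t)\|^2+L\sum_{k=1}^{\tau}\|\delta(t-k)\|\,\|\delta(t)\|.$$

Summing over $t$ and using Cauchy–Schwarz for each $k$ gives (15) with $(\tau+\frac12)L$.

*Second entry of $\Gamma$.* Split $\{0,\dots,T-1\}$ into consecutive epochs of $n$ iterations, the last possibly shorter. Let $E_k$ be the energy of epoch $k$, with $E_{-1}=0$. The total displacement in epoch $k$ has squared norm at most $\rho(n)E_k$. Apply the descent lemma once, across the whole epoch, from its starting point $x(kn)$. The contribution of the epoch to $\mathcal E$ is then at most

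$$\tfrac12\Lambda\rho(n)E_k+\sum_i\sum_{t\in\text{epoch }k}\big\langle\nabla_{b(t)}f_i(x(kn))-\nabla_{b(t)}f_i(\hat x_i(t)),\,\delta(t)\big\rangle .$$

All reads in epoch $k$ lie in the set $Z$ of the window formed by epochs $k-1$ and $k$. The epoch touches at most $q$ blocks, each at most $\rho(n)$ times. By Cauchy–Schwarz and Lemma 8 with $z_*=x(kn)$, the double sum is at most

$$\sqrt{\rho(n)}\,H(2n,q)\sqrt{E_k(E_{k-1}+E_k)}.$$

Since $\sum_k\sqrt{E_k(E_{k-1}+E_k)}\le\sqrt2\sum_kE_k$, we obtain (15) with the second entry. This proves (6).

### A.4 Stationarity

Let $T\ge K$, and let $t_b\in[T-K,T)$ be the last update of block $b$ before $T$. Then $\sum_b\xi(t_b)\in\partial h(x(T))$. All reads used at these times lie in the set $Z$ of the window $[\max\{0,T-K-\tau\},T)$. Lemma 8 with $z_*=x(T)$ gives

$$\operatorname{dist}(0,\partial F(x(T)))\le\bar\Gamma\Big(\sum_{t=T-K}^{T-1}\|\delta(t)\|^2\Big)^{1/2}+H(K+\tau,B)\Big(\sum_{t=T-K-\tau}^{T-1}\|\delta(t)\|^2\Big)^{1/2}.$$

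By (6), the total energy is at most $(F(x(0))-\inf F)/\epsilon$, so the right side tends to zero. Limit points are stationary because $\nabla f$ is continuous and $\partial h$ has a closed graph.

Finally, take $T=kK$ for $k\ge1$. Each iteration occurs in one of the first sums and in at most $1+\lceil\tau/K\rceil$ of the second sums. The triangle inequality in $\ell_2$ gives (7). ∎

## B Convergence in Theorem 3 and Proposition 4

For Theorem 3 it suffices to show $\Gamma\lesssim\Theta$, where $H$ may be replaced by any constant valid in (13). Theorem 2 then applies with $\epsilon=1/(2\gamma)$, $K=B$ and $\bar\Gamma=1/\gamma$.

Put $N=2n$. Under cyclic order, $\rho(n)\le2r$ and

$$\sqrt{2^{-j}\rho(2^{-j}N)}\le2^{-j/2}+2^{-j}\sqrt{2r}.$$

Hence $\Gamma\le\Lambda r+2\sqrt r\,H(N,q)$. Letting $J\to\infty$ in (5) gives

$$H(N,q)\le\Lambda\big(\Sigma_{1/2}+\sqrt{2r}\,\Sigma_1\big),\qquad\Sigma_\alpha:=\sum_{j\ge0}\min\{q,2^{(j+3)S}\}^{1/2}\,2^{-\alpha j}.$$

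Let $\alpha\in\{\frac12,1\}$ and $j_0=\frac1S\log_2q-3$. The $j$-th term of $\Sigma_\alpha$ equals

$$8^\alpha q^{\frac12-\frac\alpha S}\min\big\{2^{-\alpha(j-j_0)},\,2^{(S/2-\alpha)(j-j_0)}\big\}.$$

If $S>2\alpha$, these terms decay on both sides of $j_0$ with ratio at most $2^{-1/2}$. Thus $\Sigma_\alpha\lesssim q^{1/2-\alpha/S}$, uniformly in $S$.

**Three or more servers.** Both sums satisfy this bound, so $\Gamma\lesssim\Lambda\Phi_S(q,r)$.

**One server.** Here $\Sigma_1\lesssim1$. Each term of $\Sigma_{1/2}$ is at most $\sqrt8$, and the terms decay geometrically after $j_0$. Hence $\Sigma_{1/2}\lesssim\ln(2q)$, which proves (a).

For (b) with $u\le1$, use $\Gamma\le(\tau+\frac12)L$. For $u>1$, take $J=\lceil\log_2u\rceil$ in (5). Then $2^{-J}L\sqrt{qN}\le\Lambda\sqrt{2r}$, so $H(N,q)\lesssim\Lambda(\ln(2u)+\sqrt r)$, as required.

**Two servers.** Chaining alone would give $r\ln(2q)$ in the second term of $\Phi_2$. We treat the coarse levels together instead. For every vector-valued function $\varphi$ on a $w\times w$ grid and any two vertices $v,v'$,

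$$\|\varphi(v)-\varphi(v')\|^2\le C\ln(2w)\sum_{\text{edges }\{y,y'\}}\|\varphi(y)-\varphi(y')\|^2. \tag{16}$$

This is the standard effective-resistance bound. To verify it, expand $\varphi$ in the orthonormal cosine eigenbasis of the grid Laplacian, indexed by $k\in\{0,\dots,w-1\}^2$. The basis entries are at most $2/w$ in absolute value, and the eigenvalues are at least $4\|k\|^2/w^2$. Now use Cauchy–Schwarz and $\sum_{k\ne0}\|k\|^{-2}\le C\ln(2w)$.

Let $j_1=1+\lceil\log_2\min\{r,\sqrt q\}\rceil$. The cut points of the two servers arrange $Z_{j_1}$ as a grid. After repeating points if necessary, it is a square of side $w=1+6\cdot2^{j_1}$.

Consecutive cut points are at most $\lceil2^{-j_1}N\rceil$ iterations apart. Along a grid line, distinct edges contain disjoint updates. The squared lengths of all edges therefore sum to at most

$$w\,\rho(2^{-j_1}N)\,E\lesssim(2^{j_1}+r)E\lesssim rE.$$

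Apply (16) to $\nabla_bf_i$, sum over $b$, and use the Lipschitz constant $\Lambda_i$ on each edge. The grid contains $x(t_0)$, and $\|x(t_0)-z_*\|^2\le\rho(N)E\lesssim rE$. We obtain

$$\Big(\sum_b\max_{z\in Z_{j_1}}\|\nabla_bf_i(z)-\nabla_bf_i(z_*)\|^2\Big)^{1/2}\lesssim\Lambda_i\sqrt{r\ln(2q)\,E}.$$

For the levels $j\ge j_1$, use (14) and let $J\to\infty$. They contribute at most $\Lambda_i\sqrt E$ times

$$\sum_{j\ge j_1}\min\{q,4^{j+3}\}^{1/2}\big(2^{-j/2}+2^{-j}\sqrt{2r}\big).$$

The first part of this sum is at most $\Sigma_{1/2}\lesssim q^{1/4}$. If $r\le\sqrt q$, then $2^j\ge r$ throughout, so the second part is at most $\sqrt2$ times the first. Otherwise $2^{j_1}\ge\sqrt q$, and the second part is $O(\sqrt r)$.

Thus (13) holds for $(N,Q)=(2n,q)$ with the constant $C\Lambda\big(q^{1/4}+\sqrt{r\ln(2q)}\big)$. Using it in Section A.3 gives $\Gamma\lesssim\Lambda\Phi_2(q,r)$. This completes the proof of Theorem 3. ∎

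**Proof of Proposition 4.** In Section A.3, the maximum in (13) is needed only over the points that client $i$ actually reads during epoch $k$. Let $E>0$ be the energy of the two-epoch window. Let $e(t)$ be the energy of those updates from the window that are contained in $\hat x_i(t)$.

By hypothesis, the sets of contained updates increase with $t$. For $j\ge1$, round $t$ down to the first time in the epoch with the same value of $\lfloor2^je(t)/E\rfloor$. This leaves at most $2^j+1$ points, and moves each read by a squared distance of at most $2^{-j}\rho(2n)E$.

Repeat the proof of Lemma 8 with these sets and $Z_0=\{z_*\}$. The remainder at level $J$ tends to zero by the Lipschitz continuity of $\nabla f_i$. The resulting constant is at most

$$\Lambda\sqrt{\rho(2n)}\sum_{j\ge0}\min\{q,2^{j+2}\}^{1/2}2^{-j/2}\lesssim\Lambda\sqrt{\rho(n)}\,\ln(2q),$$

where we used $\rho(2n)\le2\rho(n)$. Section A.3 now gives (6) with $\Gamma=C\Lambda\rho(n)\ln(2q)$, and Section A.4 is unchanged. ∎
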